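# Quantum limit of the linewidth of a diffusive random laser: statistics of the threshold and of the Petermann factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum-limited linewidth of a laser depends on the decay rate $\Gamma$ and the Petermann factor $K$ of its longest-lived mode. We prove a joint limit law for these two quantities in a disordered waveguide closed at one end by a mirror. The waveguide obeys the isotropic white-noise wave equation with time-reversal symmetry, the gain is homogeneous in a fixed frequency window, and the number of channels $N$ tends to infinity at a fixed ratio $L/l>1/2$ of length to mean free path. The threshold converges to the value given by radiative transfer and has Gumbel fluctuations. The Petermann factor grows as $\sqrt{N/\ln N}$, with an explicit prefactor and asymptotically independent Gaussian fluctuations. If $L/l$ is then taken large, the threshold becomes Letokhov's and $K\simeq(4/\pi)\sqrt{g/(2\ln N)}$, where $g=Nl/L$ is the conductance. The same limit law holds for any reciprocal medium closed by a mirror from the circular orthogonal ensemble, under conditions on the norms and a few traces of its reflection and transmission matrices.

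## I. Introduction

Under homogeneous gain, the first mode to lase is the one with the smallest decay rate $\Gamma$. At output power $I$ its linewidth is limited by $K\Gamma^2/2I$, where the Petermann factor $K$ measures the non-orthogonality of the modes. Schomerus, Frahm, Patra, and Beenakker [1] expressed $K$ through a residue of the scattering matrix and studied it in a cavity modeled by one random matrix. For $N\gg1$ channels and broken time-reversal symmetry they found a mean of order $\sqrt N$ at given $\Gamma$. They estimated the decay rate of the lasing mode by treating the resonances as independent.

That model requires light to explore the whole cavity before it escapes. In a random laser light diffuses, and exploration takes as long as escape. Letokhov [2] identified the threshold with the lowest eigenvalue of the diffusion equation. The large-$N$ reflectance of a disordered waveguide diverges at this gain [3,4], and simulations find a threshold nearly independent of $N$ [5]. Diffusion theory does not describe individual modes, however, so it gives neither the fluctuations of the threshold nor $K$.

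For disordered media, recent work gives the mean density of resonances [6]. The distribution of $K$ is known for a single-channel cavity [7] and for Gaussian complex symmetric matrices [8]. Gumbel laws are known for matrices with independent entries [9]. We know of no earlier derivation of the law of $(\Gamma,K)$ for the lasing mode of a diffusive medium. We derive it here for preserved time-reversal symmetry, the case of optics, without assuming that resonances are independent.

Section II formulates the problem and states the results. Its main observation is that the mirror may be replaced by a random one without changing the statistics. Section III treats one resonance at a time. The scaling function turns out to be the one found by Akemann, Fyodorov, and Savin [8] at the edge of the Gaussian ensemble. Section IV treats many resonances and selects the lasing mode. Section V is a discussion, and three appendices contain the calculations.

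We borrow several methods. Eigenvectors were counted by the Kac–Rice formula in Refs. [8,10]. Successive removal of eigenvectors, combined with concentration estimates, is used in Ref. [11]. Determinants are averaged by Zirnbauer's color-flavor transformation [12]; see also Ref. [13]. The threshold condition is the analogue of the outer radius in the single ring theorem [14].

## II. Petermann factor of a medium closed by a mirror

### A. Disordered waveguide

We set the mean free path and the group velocity equal to one. The waveguide occupies $0<x<L$. At complex frequency $z=\omega-i\Gamma/2$, the right- and left-moving amplitudes $\psi_\pm\in\mathbb C^N$ obey the Stratonovich equations
$$d\psi_+=iz\psi_+dx+dQ\circ\psi_-,\qquad d\psi_-=-iz\psi_-dx+dQ^\dagger\circ\psi_+ .\tag{2.1}$$
Here $Q=Q^T$ is a complex Brownian matrix with $dQ_{ij}\,dQ_{kl}=0$ and
$$dQ_{ij}\,d\bar Q_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,dx/(N+1).$$
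This is the wave equation underlying the Dorokhov–Mello–Pereyra–Kumar theory [3].

The end $x=0$ is open. The mirror imposes $\psi_+(L)=S\psi_-(L)$, with $S$ symmetric and unitary. A resonance is a nonzero solution with $\psi_+(0)=0$. Its Petermann factor is
$$K=\frac{\left[\int_0^L(|\psi_+|^2+|\psi_-|^2)\,dx\right]^2}{\left|2\int_0^L\psi_+^T\psi_-\,dx\right|^2}.\tag{2.2}$$
We consider only resonances in a fixed amplification window $|\omega|\le\Omega/2$. The lasing mode is the one with the smallest $\Gamma$.

For solutions with $\psi_+(0)=0$, put $v=\psi_-(L)$, and define $\rho=\rho^T$ and $T$ by $\psi_+(L)=\rho(z)v$ and $\psi_-(0)=T(z)v$. These are the reflection and transmission matrices of the waveguide without its mirror. For solutions $\psi,\tilde\psi$ at frequencies $z,\tilde z$, Eq. (2.1) gives
$$d(|\psi_+|^2-|\psi_-|^2)=\Gamma(|\psi_+|^2+|\psi_-|^2)\,dx,$$
$$d(\psi_+^T\tilde\psi_--\psi_-^T\tilde\psi_+)=i(z-\tilde z)(\psi_+^T\tilde\psi_-+\psi_-^T\tilde\psi_+)\,dx.$$
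Integrating, we find that every resonance has $\Gamma>0$ and, wherever $\rho$ and $T$ are finite, is described by
$$[S-\rho(z)]v=0,\qquad K=\frac{|Tv|^4}{\Gamma^2\,|v^T\rho'(z)v|^2}.\tag{2.3}$$
The resonant part of the scattering matrix is $T(S-\rho)^{-1}T^T$. Thus $K\Gamma^2$ is the squared norm of its residue, as in Ref. [1].

For unitary $U$, the substitution $(\psi_+,\psi_-,Q,S)\to(U^T\psi_+,U^\dagger\psi_-,U^TQU,U^TSU)$ preserves the law of $Q$ and every pair $(z,K)$. We may therefore draw $S$ from the circular orthogonal ensemble (COE), independently of $Q$.

### B. General media

We now take any deterministic sequence of analytic matrix functions $\rho=\rho^T$ and $T$, draw $S$ from $\mathrm{COE}(N)$, and define resonances with $\Gamma>0$ by Eq. (2.3). We write $\langle A\rangle$ for the normalized trace and $\mathbb E$ for the ensemble average.

We assume the following, uniformly in a fixed neighborhood of the rectangle $|\omega|\le\Omega/2$, $0\le\Gamma\le\Gamma_c$, where $\Gamma_c>0$.

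**(H1)** $\|\rho\|+\|T\|\le N^{o(1)}$ and $\langle(\rho^\dagger\rho)^4\rangle\le C$.

**(H2)** Up to errors $O(N^{-3/4})$,
$$\langle\rho(z_1)\rho(z_2)^\dagger\rangle=R(iz_1-i\bar z_2),\qquad\langle(\rho^\dagger\rho)^2\rangle=R(\Gamma)^2+V(\Gamma),\qquad\langle T^\dagger T\rangle=\Theta(\Gamma).$$
Here $R$ is analytic, $V$ and $\Theta$ are smooth and positive, and none depends on $N$.

**(H3)** $R(\Gamma)<1$ for $0\le\Gamma<\Gamma_c$, while $R(\Gamma_c)=1$ and $\tau\equiv R'(\Gamma_c)>0$. Moreover, $R(\Gamma_c+i\omega)\ne1$ for $0<|\omega|\le\Omega$.

Without an argument, $V$ and $\Theta$ are evaluated at $\Gamma_c$. We introduce the rescaled variables
$$s=\tau\sqrt{N/V}\,(\Gamma_c-\Gamma),\qquad p=\frac{K_0}{K},\qquad K_0=\Big(\frac{\Theta}{\Gamma_c\tau}\Big)^2\sqrt{NV},\tag{2.4}$$
the number $\mathcal N=(\Omega\tau/2\pi)\sqrt{N/V}$, and the functions
$$I_k(s)=\int_0^\infty x^ke^{-sx-x^2/2}dx,\qquad F(s,p)=\frac{p\,[pI_1(s)+I_2(s)]}{4\sqrt{2\pi}}\,e^{-(p-s)^2/4-s^2/4}.\tag{2.5}$$

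### C. Results

**Theorem 1.** *Assume (H1)–(H3). Let $\Phi$ be continuous on $\mathbb R\times(0,\infty)$, zero for large $|s|$, and bounded in modulus by $C(1+1/p)$. Then, as $N\to\infty$,*
$$\mathcal N^{-1}\,\mathbb E\sum_j\Phi(s_j,p_j)\to\iint\Phi F\,ds\,dp .$$

In this averaged sense, the mean Petermann factor at $\Gamma=\Gamma_c$ is $K_0(2+\pi/\sqrt2)/[(2+\sqrt2)\sqrt\pi]\approx0.70\,K_0$.

Define $s_N>0$ by $\mathcal Ne^{-s_N^2/4}=\sqrt2\,s_N$, so that $s_N\sim\sqrt{2\ln N}$. Put
$$u=\tfrac12s_N(s-s_N),\qquad q=p-s_N .$$

**Theorem 2.** *Assume (H1)–(H3). As $N\to\infty$, the points $(\omega_j,u_j,q_j)$ converge to a Poisson process with intensity*
$$\lambda=\frac{d\omega}{\Omega}\;e^{-u}du\;\frac{e^{-q^2/4}}{\sqrt{4\pi}}\,dq .\tag{2.6}$$
*For the lasing mode, $(\omega,u,q)$ converges in law to three independent variables: $\omega$ is uniform, $u$ has distribution function $\exp(-e^{-u})$, and $q$ is normal with mean $0$ and variance $2$. In particular, in probability,*
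$$\Gamma\to\Gamma_c,\qquad\frac{K\sqrt{2\ln N}}{K_0}\to1,\qquad K\Big(1-\frac\Gamma{\Gamma_c}\Big)\to\frac{\Theta^2V}{(\Gamma_c\tau)^3}.\tag{2.7}$$

**Theorem 3.** *Fix $L>1/2$ and $\Omega>0$, and let $\phi\in(0,\pi)$ solve $\phi+2L\sin\phi=\pi$. On an event whose probability tends to one, the waveguide (2.1) satisfies (H1)–(H3) with*
$$\Gamma_c=1-\cos\phi,\qquad\Theta=2\sin\frac\phi2,\qquad\tau=\frac{L\cos\phi+\frac12}{\cos^2(\phi/2)},$$
$$V=\frac{\sin^2(\phi/2)}{\cos^4(\phi/2)}\Big[L(2\cos\phi-1)+1-\tfrac12\cos\phi\Big].\tag{2.8}$$
*Theorem 2 therefore holds for the waveguide with any fixed mirror. So does Theorem 1, with the average restricted to that event.*

Theorem 3 is proved in Appendix C. For $L\gg1$ the constants become $\Gamma_c\simeq\pi^2/8L^2$, $\tau\simeq L$, and $V\simeq\pi^2/16L$. The first is Letokhov's value $D(\pi/2L)^2$, since the diffusion constant is $D=1/2$. In terms of $g=N/L$, the lasing mode has
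$$K\simeq\frac4\pi\sqrt{\frac{g}{2\ln N}},\qquad1-\frac\Gamma{\Gamma_c}\simeq\frac2\pi\sqrt{\frac{2\ln N}{g}} .\tag{2.9}$$

## III. Single resonance

### A. Notation

We put
$$h=N^{-1/4},\qquad b=N^{-\varepsilon}/h,\qquad d_0=N^\varepsilon h^2,$$
with $\varepsilon\in(0,1/8)$ to be fixed later. We write $A\prec B$, or $A=O_\prec(B)$, if $\|A\|\le N^{o(1)}B$. A quantity is *negligible* if it is smaller than every power of $N$. All frequencies lie within $o(1)$ of the rectangle. The *edge region* is $-C\le s\le\ln^2N$.

Removing resonances will perturb $\rho$ by matrices of low rank, so we allow for this from the start. A matrix is *reduced at $z$* if
$$X=X_0+E,\qquad X_0=P^T\rho(z)P .$$
Here $P$ is an $N\times n$ isometry, $E=E^T$, and $N-n$ and the rank of $E$ are bounded. We call $\|E\|$ the *defect* and put $w(E)=\det(1+h^2E^\dagger E)$. Compression by $P$ changes the traces in (H2) by $O_\prec(1/N)$.

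For each $k=(k_0,k_1,k_2)\in\mathbb R^2\times\mathbb C$, at least $cN$ singular values $\sigma$ of a reduced matrix satisfy
$$\sigma\le C,\qquad|k_0+k_1\sigma^2|+|k_2|\sigma\ge c|k| .\tag{3.1}$$
For $\rho$ this follows from $V(\Gamma)>0$, (H1), and the Paley–Zygmund inequality. It passes to $X$ by interlacing.

### B. Counting formula

Let $X$ be symmetric and $|v|=|Xv|=1$. Put $t=v^TXv$, suppose $|t|<1$, and define
$$e=(\overline{Xv}-\bar tv)/\sqrt{1-|t|^2}.$$
Complete the orthonormal pair $v,e$ to a unitary matrix $U=(v,e,P_1)$. If $Sv=Xv$, then also $S\,\overline{Xv}=\bar v$, and so
$$U^TSU=\begin{pmatrix}t&\sqrt{1-|t|^2}\\ \sqrt{1-|t|^2}&-\bar t\end{pmatrix}\oplus S_1 .\tag{3.2}$$
By invariance, the conditional law of $S_1$ is $\mathrm{COE}(n-2)$. We define
$$\kappa=-\bar t-e^TXe,\qquad y=P_1^TXe,\qquad X^\circ=P_1^TXP_1+yy^T/\kappa,\tag{3.3}$$
$$\nu_X(dv)=\delta(|Xv|^2-1)\,(1-|t|^2)^{-(n-1)/2}\,dv,\tag{3.4}$$
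where $dv$ is the uniform probability on the unit sphere.

**Lemma 1.** *Let $X(z)$ be analytic and reduced, and let $S$ be $\mathrm{COE}(n)$. Almost surely the zeros of $\det[S-X(z)]$ are simple. For measurable $\Phi\ge0$, independent of the phase of the null vector $v$,*
$$\mathbb E\sum_{\rm zeros}\Phi(z,v,S)=\int\frac{d^2z}{2\pi}\int\nu_{X(z)}(dv)\,|v^TX'v|^2\;\mathbb E_{S_1}\!\left[|\kappa\det(S_1-X^\circ)|^2\,\Phi\right].\tag{3.5}$$

*Proof.* A diagonal element $t$ of $S$ has density $(n-1)(1-|t|^2)^{(n-3)/2}/2\pi$. By invariance, $Sv$ has density $\frac12(1-|t|^2)^{-(n-1)/2}$ relative to the uniform law on the sphere.

Replace $S$ by $e^rS$, where $r$ has a smooth density. Apply the Kac–Rice formula to $(z,[v])\mapsto[e^rS-X(z)]v$ with $[v]\in\mathbb{CP}^{n-1}$. At a zero, the complex Jacobian is, up to a phase, $v^TX'v$ times the determinant of the bilinear form $e^rS-X$ on $v^\perp$. At $r=0$ that determinant is $\kappa\det(S_1-X^\circ)$, read by continuity if $\kappa=0$. The volume $\pi^{n-1}/(n-1)!$ of projective space and the density $(n-1)!\,\pi^{-n}\delta(|\cdot|^2-1)$ of the uniform law give the constant in Eq. (3.5).

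Take $\Phi$ continuous, with compact support in the set where the Jacobian is nonzero and $v$ is not an eigenvector of $X^\dagger X$. Both sides of the Kac–Rice formula are then integrals of continuous functions of $r$, so we may set $r=0$. This proves Eq. (3.5) on that set.

Almost surely no zero lies outside it. By Eq. (3.1), $\ker(X^\dagger X-1)$ has dimension at most $n-3$. The pairs $(z,[v])$ with $v$ in this kernel form a set of real dimension less than $2n-1$, which is the codimension of the condition $Sv=Xv$ when $|t|<1$. When $|t|=1$ the codimension is $n$. Then $v$ lies, up to a phase, in a real form of the kernel, and the pairs have dimension less than $n$.

Finally, multiple zeros are detected locally by a discriminant that is holomorphic in the complex symmetric matrix $S$. It is not identically zero, because the determinant has no repeated factor and $(S,z)\mapsto S-X(z)$ is a submersion. Its zero set is therefore null in the COE, which is a real form of the space of symmetric matrices. ∎

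### C. Mode vector and determinants

The two factors in Eq. (3.5) are evaluated in Appendices A and B, with the following results.

**Lemma 2.** *Let $X$ be reduced at $z$, with defect $\prec1/h$.*

*(a) Fix a matrix $A$ and a vector $a$ of norm at most one. Outside a set of negligible $\nu_X$-measure, $|t|^2\le h^2\ln N$ and*
$$v^\dagger Av=\langle A\rangle+O_\prec(h^2),\qquad v^TAv=t\langle AX_0^\dagger\rangle+O_\prec(h^2),\qquad a^Tv\prec h^2 .\tag{3.6}$$

*(b) Suppose $\delta\equiv1-R(\Gamma)\ge0$, $0\le\alpha\prec h^2$, and $\alpha\|X\|^2\le1/4$. Up to a negligible term, the mass of $\nu_X$ is $\prec N\exp(-N\alpha\delta/2+CN\alpha^2)$.*

*(c) Suppose $z$ is in the edge region and the defect is $\prec b$. Uniformly for $|t|^2\le h^2\ln N$, the density of $\tilde p=\sqrt{NV}\,|t|^2$ under $\nu_X$ is*
$$[1+o(1)]\,\frac{N}{2\sqrt{2\pi}\,V}\,e^{-(\tilde p-s)^2/4-s^2/4}.\tag{3.7}$$

We apply part (a) to matrices and vectors that are fixed before $v$ is drawn. They may depend on a further frequency, with polynomially bounded Lipschitz constants, so a net makes the estimates uniform. We call $v$ *typical* if all these estimates hold. A matrix of bounded rank contributes $O_\prec(h^4)$ times its norm to either quadratic form. Substituting the definition of $e$ then gives
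$$e^TAv=\langle AX_0^\dagger\rangle+O_\prec(h^2),\qquad e^TAe\prec h,\qquad a^Te\prec h^2(1+\|E\|).\tag{3.8}$$

**Lemma 3.** *Let $X_j$, $j=1,\dots,k$, be reduced at $z_j$, with the same $P$ and arbitrary defects. Put $f_j=\det(S-X_j)$.*

*(a) If $s_j\ge-C$, then $\mathbb E|f_j|^2\le N^Cw(E_j)$. In the edge region,*
$$\mathbb E|f_j|^2=[1+o(1)]\,\frac NV\int_0^\infty x\,e^{-s_jx-x^2/2}\det\Big(1+\frac{xE_j^\dagger E_j}{\sqrt{NV}}\Big)dx .\tag{3.9}$$

*(b) Suppose $k\ge2$ and $1\le s_j\le\ln^2N$, and put $m_{jl}=1-R(iz_j-i\bar z_l)$. Then $|m_{jl}|\ge ch^2$, and*
$$\prod_{j<l}|m_{jl}|^4\;\mathbb E\prod_j|f_j|^2=\prod_j\mathbb E|f_j|^2+O_\prec\Big(\frac{h^2}{\min_{j<l}|m_{jl}|}\prod_jNw(E_j)\Big).\tag{3.10}$$

### D. Distribution of the Petermann factor

Call a pair $(X,\hat T)$ *admissible at $z$* if two conditions hold:

- $X$ is analytic and reduced, with fixed $P$ and defect $\prec b$, on the disc of radius $h^2$ about $z$.
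- $\hat T-TP$ has bounded rank and norm $\prec b/h$.

The pair $(\rho,T)$ is admissible. For any admissible pair, Cauchy's estimate shows that the bounded-rank matrix $E'$ is $\prec b/h^2$.

In the edge region, (H2) gives $\langle\rho'\rho^\dagger\rangle=i\tau+O_\prec(h^2)$. We also have the identities
$$(1-|t|^2)\,e^TXe=\overline{v^TXX^\dagger Xv}-2\bar t+\bar t|t|^2,$$
$$|y|^2=|Xe|^2-(1-|t|^2)-|e^TXe|^2,\qquad|X\overline{Xv}|^2=v^\dagger(X^\dagger X)^2v .$$
For typical $v$, Eq. (3.6) therefore yields
$$v^TX'v=i\tau t+O_\prec(hN^{-\varepsilon}),\qquad\kappa=-V\bar t+O_\prec(hN^{-\varepsilon}),$$
$$|y|^2=V+O_\prec(N^{-\varepsilon}),\qquad|\hat Tv|^2=\Theta+O_\prec(N^{-\varepsilon}).\tag{3.11}$$
If $K$ is computed from Eq. (2.3) with $(X,\hat T)$, it follows that $p=\tilde p+O_\prec(N^{-\varepsilon})$.

Now take $X=\rho$. Equation (3.9), with $E=yy^T/\kappa$, gives
$$\mathbb E|\kappa\det(S_1-X^\circ)|^2=[1+o(1)]\sqrt{NV}\,[\tilde pI_1(s)+I_2(s)].$$
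Insert this, together with Eqs. (3.7) and (3.11), into Eq. (3.5). Uniformly in the edge region, the resonances with typical $v$ have intensity
$$[1+o(1)]\Big[1+\frac{O_\prec(N^{-\varepsilon})}{\tilde p}\Big]\,\mathcal N F(s,\tilde p)\,\frac{d\omega}\Omega\,ds\,d\tilde p .\tag{3.12}$$
Atypical $v$ contribute negligibly, by Lemmas 2(a) and 3(a). This remains true with the weight $1/p$, because $|v^T\rho'v|^2/p=|Tv|^4/\Gamma^2K_0$. Dominated convergence proves Theorem 1.

For $s\ge\ln^2N$, (H3) gives $\delta\ge ch^2\ln^2N$. Lemma 2(b) with $\alpha=h^2$, together with Lemma 3(a), sh 	ows that

$$\text{the mean number of resonances with }s\ge\ln^2N\text{ is negligible.}\tag{3.13}$$

Since $I_k(s)\sim k!\,s^{-k-1}$ for large $s$, the intensity (3.12) converges to $\lambda$ in the variables $(\omega,u,q)$. By Eq. (3.13), the convergence holds in total mass on every half-space $u\ge-C$.

## IV. Many resonances

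### A. Removal of a resonance

Suppose $Sv=Xv$, and let $W$ be another symmetric matrix. In the basis (3.2),
$$U^T(S-W)U=\begin{pmatrix}B&-Y^T\\-Y&S_1-P_1^TWP_1\end{pmatrix}.$$
With $\Delta=X-W$, the blocks are
$$B=\begin{pmatrix}v^T\Delta v&e^T\Delta v\\e^T\Delta v&-\bar t-e^TWe\end{pmatrix},\qquad Y=(Y_1,Y_2)=(-P_1^T\Delta v,\;P_1^TWe).$$
Taking the Schur complement gives
$$|\det(S-W)|=|\det B|\,|\det(S_1-\hat W)|,\qquad\hat W=P_1^TWP_1+YB^{-1}Y^T .\tag{4.1}$$

Null vectors of $S_1-\hat W$ lift to null vectors of $S-W$ through $\Pi=P_1+(v,e)B^{-1}Y^T$. If $W$ depends on frequency, differentiate $\Pi^T(S-W)\Pi=S_1-\hat W$ and evaluate on a null vector. This shows that Eq. (2.3) still gives the correct $K$ if we replace $(W,\hat T)$ by $(\hat W,\hat T\Pi)$.

Let $X$ and $W$ be reduced at $z_j$ and $z_l$ in the edge region, with the same $P$ and defects $\prec1/h$. Put $d=|z_j-z_l|+h^2$. Then $\Delta$ is the sum of a matrix $\prec d$ and a bounded-rank matrix $\prec1/h$. For typical $v$, Eqs. (3.6) and (3.8) give
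$$B_{11}\prec dh,\qquad B_{12}=m_{lj}+O_\prec(h^2),\qquad B_{22}\prec h,\qquad Y_1\prec d+h,\qquad Y_2\prec1 .\tag{4.2}$$

*Suppose $d\ge d_0/2$.* By (H3), $|m_{lj}|$ is comparable to $d$. The two rows of $B^{-1}Y^T$ are then $\prec1/d$ and $\prec1+h/d$, and
$$|\det B|^2=[1+o(1)]\,|m_{jl}|^4,\qquad YB^{-1}Y^T\prec1+h/d\prec b .\tag{4.3}$$
If $(W,\hat T)$ is admissible, then $\hat Tv\prec1$ and $\hat Te\prec b$. Hence $\hat T(\Pi-P_1)\prec b/h$. Admissibility is thus preserved at distance $d_0$ or more from a removed resonance.

*Suppose $d\le h$.* Divide $Y_1$ and the first row and column of $B$ by $h$. This leaves $YB^{-1}Y^T$ unchanged, and makes the rescaled matrices $B$ and $Y$ of size $\prec d/h$ and $\prec1$. Expanding $w$ in squared minors gives
$$|\det B|^2\,w(YB^{-1}Y^T)\prec h^4\sum_{i=0}^2(d/h)^{4-2i}h^{2i}\prec d^4 .\tag{4.4}$$
For atypical $v$, the same expansion bounds the left side by a power of $N$, for any $d$.

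### B. Separated resonances

Fix a bounded set $\mathcal A$ that is a finite union of boxes in $(\omega,u,q)$. Divide the frequency window into cells of length $d_0\ln N$, separated by gaps of length $2d_0$. Let $n_c$ count the resonances in $\mathcal A$ whose frequency lies in cell $c$. We claim that, for each $k$,
$$\sum_{c_1,\dots,c_k\ \rm distinct}\mathbb E\,n_{c_1}\cdots n_{c_k}\to\lambda(\mathcal A)^k .\tag{4.5}$$

We apply Lemma 1 repeatedly, using Eq. (4.1) after each application. The determinant weights produced at earlier steps are included in $\Phi$.

Consider first the tuples for which every successive null vector is typical. Each step starts from an admissible pair, so Eqs. (3.7) and (3.11) apply. Membership in $\mathcal A$ implies $\tilde p_j=s_N+O(1)$. The matrix $X^\circ$ created at step $j$ therefore has defect at most $[1+o(1)]/|t_j|=o(1/h)$.

At each later step $l$, Eq. (4.3) extracts the factor $[1+o(1)]|m_{jl}|^4$ from this determinant and adds $O_\prec(b)$ to its defect. After step $k$, Eq. (3.10) cancels all the extracted factors, with relative error $O_\prec(N^{-\varepsilon})$. Equation (3.9) then leaves $[1+o(1)](N/V)I_1(s_j)$ for each $j$.

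The result is $1+o(1)$ times a product of $k$ intensities (3.12), since $I_2=o(\tilde pI_1)$ here. Its integral tends to $\lambda(\mathcal A)^k$.

It remains to discard the other tuples. Stop at the first atypical vector. Its measure is negligible, and all other factors are polynomially bounded, by Lemma 3 and the remark after Eq. (4.4). The probability that such a tuple exists is therefore negligible.

By Cauchy–Schwarz, it now suffices to show that the number of zeros of $f=\det(S-\rho)$ in the rectangle has polynomially bounded moments. Fix a point $z_0$. Jensen's inequality bounds this number by $C(N\ln N-\ln|f(z_0)|)$. Averaging over the overall phase of $S$ gives $\mathbb P(|f(z_0)|\le r^N)\le CNr$. This proves Eq. (4.5).

### C. Close pairs

We next show that, for sufficiently small $\varepsilon$,
$$\sum_{c_1,\dots,c_k\ \rm distinct}\mathbb E\,n_{c_1}\cdots n_{c_k}(n_{c_k}-1)\to0 .\tag{4.6}$$
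Remove $k$ resonances as above. The additional one lies at $z=z_k+\zeta$, where $\zeta\prec d_0$ and $\operatorname{Im}\zeta=O(h^2)$. We need a bound on the reduced matrix there without a loss of $N^{o(1)}$.

Let $X(z)$ be the reduced function just before step $k$, and take $W=X(z_k+\zeta)$. Then $-\Delta/\zeta$ is the sum of $P^T\rho'(z_k)P$, a matrix $\prec|\zeta|$, and a bounded-rank matrix $\prec b/h^2$. Since $|t|^2$ is comparable to $s_Nh^2$, Eqs. (3.6), (3.8), and (3.11) give
$$B_{11}\sim-i\tau\zeta t,\qquad B_{12}\sim-i\tau\zeta,\qquad B_{22}\sim-V\bar t,\qquad Y_1\prec|\zeta|b,\qquad|Y_2|\le C .$$
Hence
$$\det B=i\tau\zeta\,\big\{V|t|^2[1+o(1)]-i\tau\zeta[1+o(1)]\big\}.$$
The two terms cannot cancel, because $\operatorname{Re}(i\zeta)=O(h^2)=o(|t|^2)$. Thus $|\det B|\ge c|\zeta|(|t|^2+|\zeta|)$, and
$$\|\hat W\|\le C/|t|+O_\prec(b)\le C'/\sqrt\delta,\tag{4.7}$$
where $\delta=1-R(\Gamma)$ is comparable to $s_Nh^2$. The constant $C'$ does not depend on $\varepsilon$ or $k$. The singularity at $\zeta=0$ is removable, and Cauchy's estimate bounds the low-rank part of $\hat W'$ by $O_\prec(h^{-3})$.

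Apply Lemma 1 once more, now to $\hat W$. By Eq. (4.7), we may use Lemma 2(b) with $\alpha$ a small constant multiple of $\delta$. Because $N\delta^2\ge c\ln N$, the mass of $\nu_{\hat W}$ is $\prec N^{1-c_1}$, with $c_1>0$ independent of $\varepsilon$ and $k$.

For typical $v$, the remaining factors are bounded as follows.

- Equations (3.6) and (3.8) give $v^T\hat W'v\prec h$, $\kappa\prec h$, and $y\prec1$. The new determinant therefore has $|\kappa|^2w\prec h^2$. Lemma 3 supplies one additional factor $N$.
- For $j<k$, the factors from Eqs. (4.3) and (3.10) cancel.
- For $j=k$, Eq. (4.4) leaves a factor $\prec d^4/|m_{k,k+1}|^4\prec N^{4\varepsilon}$.

The additional point ranges over an area $\prec d_0h^2$. It thus contributes
$$\prec N^{1-c_1}\cdot h^4\cdot N\cdot N^{4\varepsilon}\cdot d_0h^2=N^{5\varepsilon-c_1}.$$
The first $k$ points integrate to $O_\prec(1)$, and atypical vectors are discarded as before. Choosing $\varepsilon<c_1/6$ proves Eq. (4.6).

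### D. The lasing mode

For nonnegative integers $n_i$,
$$0\le\prod_in_i-\prod_i\mathbf 1_{n_i>0}\le\sum_i(n_i-1)\prod_jn_j .$$
By Eqs. (4.5) and (4.6), the factorial moments of the number of occupied cells therefore tend to $\lambda(\mathcal A)^k$. The gaps contain $o(1)$ points on average. Hence the probability that $\mathcal A$ is empty tends to $e^{-\lambda(\mathcal A)}$.

The mean counts converge as well. Kallenberg's criterion [15] states that convergence of means and void probabilities on finite unions of boxes, to those of a simple point process, implies convergence in law. This gives the Poisson limit.

The limit contains a point with $u\ge-C$ with probability tending to one as $C\to\infty$. By the last statement of Section III, no points escape to infinity in that half-space. The resonance with the largest $u$, which is the lasing mode, therefore converges to the Poisson point with the largest $u$. Its law follows from the product form (2.6), and Eq. (2.7) follows from Eq. (2.4). This proves Theorem 2.

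## V. Discussion

For a cavity with broken time-reversal symmetry and a contact of transmission probability $T$, Ref. [1] found a mean $K\simeq T/(1-\Gamma/\Gamma_0)$ in the tail below the classical escape rate $\Gamma_0$. Equation (2.7) gives a relation of this kind for the actual lasing mode of a typical disordered sample. In a long waveguide it reads
$$K\,(1-\Gamma/\Gamma_c)\simeq8/\pi^2 .$$
Interference thus lowers the threshold only slightly, while it multiplies the linewidth by a factor that diverges with $N$. The square root in Eq. (2.9) contains the conductance in place of the number of channels.

The relative fluctuations of $K$ are of order $1/\sqrt{\ln N}$, so they vanish very slowly. Our limit keeps $L/l$ and the gain window fixed, and does not reach the localized regime $L\gtrsim Nl$. As in Ref. [1], we have studied the linear problem at threshold, without gain saturation.

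## Appendix A: Distribution of the mode vector

We prove Lemma 2. By Takagi's factorization, take $X=\operatorname{diag}(\sigma_i)$, and put $\xi_i=\sigma_i^2-1$. Fix $t$ and a real parameter $\alpha$, and set $\theta=(|t|^2-\alpha)/2$. The quadratic form
$$\mathcal Q(v)=\frac{(1-\theta)|v|^2+\theta|Xv|^2-\operatorname{Re}(\bar t\,v^TXv)}{1-|t|^2}$$
equals one on the set $|v|=|Xv|=1$, $v^TXv=t$. Define
$$\Lambda_i=\frac{(1+\theta\xi_i)^2-|t|^2\sigma_i^2}{1-|t|^2}=1+\frac{\theta^2\xi_i^2-\alpha\xi_i}{1-|t|^2}.\tag{A1}$$
In each case below $\Lambda_i>0$ and $1+\theta\xi_i>0$, so $\mathcal Q$ is positive definite. Under the Gaussian law proportional to $e^{-n\mathcal Q}$ on $\mathbb C^n$, the coordinates are independent, with
$$\mathbb E|v_i|^2=\frac{1+\theta\xi_i}{n\Lambda_i},\qquad\mathbb Ev_i^2=\frac{t\sigma_i}{n\Lambda_i}.\tag{A2}$$

Let $\mathcal P$ be the density of $(|v|^2,\,|Xv|^2-|v|^2,\,v^TXv)$ under this law. Normalizing the Gaussian gives the exact density of $t$ under $\nu_X$:
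$$\nu(t)=\frac{(n-1)!\,e^n}{n^n}\,\sqrt{1-|t|^2}\;\mathcal P(1,0,t)\prod_i\Lambda_i^{-1/2}.\tag{A3}$$

A coordinate with $\sigma_i\le C$ has both principal variances at least $c(1-|t|^2)/n$. By Eq. (3.1), the Fourier transform of $\mathcal P$ is bounded by
$$\big[1+c(1-|t|^2)^2|k|^2/n^2\big]^{-cn},\qquad\text{so that}\qquad\mathcal P\le Cn^2(1-|t|^2)^{-4}.\tag{A4}$$
The bound persists if the covariance is replaced by one within a factor of two of it. Indeed, the modulus of the Fourier transform depends only on the singular values of the quadratic form in whitened coordinates, and these change by at most that factor.

*Part (a).* Take $\alpha=0$. Then every $\Lambda_i\ge1$, and $cN$ of them exceed $1+c|t|^4/(1-|t|^2)$. By Eqs. (A3) and (A4), the range $|t|^2>h^2\ln N$ is negligible.

In the remaining range the covariance is $\prec1/n$. Equation (A2) gives the means in Eq. (3.6) to the stated accuracy, since $\langle\sigma^3\rangle\prec1$.

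Let $G$ be a real quadratic form whose whitened matrix has Hilbert–Schmidt norm $H$. Tilting by $\exp[\pm(G-\mathbb EG)/8H]$ has bounded normalization and changes the covariance by less than a factor of two. Equations (A3) and (A4) thus bound the $\nu_X$-measure of $|G-\mathbb EG|>H\ln^2N$ by $N^Ce^{-\ln^2N/8}$. For the first two forms in Eq. (3.6), $H\prec h^2$. For $|a^Tv|^2$, both $H$ and the mean are $\prec h^4$.

*Part (b).* Restrict to $|t|^2\le h^2\ln N$, and put $\alpha'=\alpha/(1-|t|^2)$. Then
$$-\ln\Lambda_i\le\alpha'\xi_i+\alpha'^2\xi_i^2 .$$
This function of $\xi_i$ has bounded variation on the relevant range. By interlacing, its sum differs by $O(1)$ from the sum for $\rho$, and so is at most $-N\alpha\delta+CN\alpha^2+O(1)$. Now integrate Eq. (A3) over an area $\prec h^2$.

*Part (c).* Take $\alpha=(2s-\tilde p)/\sqrt{NV}$, so that $\theta=(\tilde p-s)/\sqrt{NV}$. The hypotheses give
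$$\langle\xi\rangle=-s\sqrt{V/N}+O_\prec(h^2N^{-\varepsilon}),\qquad\langle\xi^2\rangle=V+O_\prec(N^{-\varepsilon}),\qquad h^2\max_i|\xi_i|\prec N^{-\varepsilon}.$$
Expanding Eq. (A1), we find
$$\sum_i\ln\Lambda_i=n\big[-\alpha\langle\xi\rangle+(\theta^2-\alpha^2/2)V\big]+o(1)=s^2-\tilde ps+\tilde p^2/2+o(1).$$

By Eq. (A2), the mean of the triple is $(1,0,t)+o(n^{-1/2})$. For its second component this uses $\langle\xi\rangle+(\theta+\alpha)V=o(n^{-1/2})$. In real coordinates, $n$ times the covariance tends to $\operatorname{diag}(1,V,1,1)$. The bound on $\max|\xi_i|$ gives Lindeberg's condition, and Eq. (A4) dominates the Fourier inversion. Hence
$$\mathcal P(1,0,t)\sim\frac{n^2}{4\pi^2\sqrt V}.$$
Stirling's formula and $d^2t=\pi\,d\tilde p/\sqrt{NV}$ give Eq. (3.7).

## Appendix B: Averages of determinants

### 1. An exact formula

Let $Z$ be a $k\times k$ quaternion matrix, written as a complex $2k\times2k$ matrix. Let $\mu$ be the probability measure proportional to $\det(1+ZZ^\dagger)^{-n/2-2k}dZ$. Put $\mathbf X=\bigoplus_j1_2\otimes X_j$, and let $Z$ act as $Z\otimes1_n$. Then
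$$\mathbb E\prod_j|f_j|^2=\int d\mu(Z)\,\det(1+\mathbf XZ\mathbf X^\dagger Z^\dagger)^{1/2},\tag{B1}$$
where the square root is the polynomial equal to one at $Z=0$.

To derive this, we start from the color-flavor transformation [12]. For Haar-distributed $U\in\mathrm U(n)$ and Grassmann $n$-vectors, with flavor indices summed from $1$ to $2k$, it states that
$$\mathbb E\,e^{\chi_a^TU\xi_a+\chi_a'^T\bar U\xi_a'}=\int d\mu_{\mathbb C}(Z)\,e^{Z_{ab}\chi_a^T\chi_b'-\bar Z_{ab}\xi_a^T\xi_b'}.$$
Here $\mu_{\mathbb C}\propto\det(1+ZZ^\dagger)^{-n-4k}dZ$ is a probability measure on all complex $2k\times2k$ matrices.

Integrate $\xi$ and $\xi'$ with Gaussian weights given by the symplectic unit $J$ and by $-J$, respectively. On the left this produces the generating function of $S=UU^T$ and $\bar S$. On the right it produces $\overline{\mathcal F(Z)}$, where $\mathcal F(Z)=\operatorname{Pf}(J+Z^TJZ)^n$.

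The coefficients of $e^{Z_{ab}\chi_a^T\chi_b'}$ are products of $n$ minors of $Z$. These span an irreducible representation of $\mathrm U(4k)$, the Borel–Weil representation on the Grassmannian, with inner product $\mu_{\mathbb C}$. The vector $\mathcal F$ is invariant under the compact symplectic subgroup.

Integration against $\mu$ is also invariant under this subgroup. It amounts to dividing by $\mathcal F$, which equals $\det(1+ZZ^\dagger)^{n/2}$ for quaternion $Z$, and integrating over the quaternionic Grassmannian with its invariant measure $\det(1+ZZ^\dagger)^{-2k}dZ$. For a compact symmetric pair an invariant functional is unique up to a factor. We may thus replace $\bar{\mathcal F}d\mu_{\mathbb C}$ by $d\mu$.

Insert the matrices $X_j$, integrate $\chi$ and $\chi'$, and substitute $Z\to(Z^\dagger)^{-1}$. The resulting Pfaffian is Eq. (B1). Its normalization and sign agree with the value at $X_j=0$ and with $\mathbb E|\operatorname{tr}SX|^2=2\operatorname{tr}X^\dagger X/(n+1)$.

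We also need an interpolation bound. Write $E=\sum_i\gamma_ia_ia_i^T$ with orthonormal $a_i$. Every minor of $X_0+E$ is affine in each $\gamma_i$. Suppose a polynomial of degree at most one in each $\gamma_i$ and each $\bar\gamma_i$ is bounded by $M$ for $|\gamma_i|\le r$. Then it is bounded everywhere by
$$CM\prod_i(1+|\gamma_i|^2/r^2).\tag{B2}$$

### 2. One determinant

For $k=1$, Eq. (B1) becomes
$$\mathbb E|f|^2=(n+2)(n+3)\int_0^1x(1-x)\det(1-x+xX^\dagger X)\,dx .$$
If $\|E\|\le1$ and $s\ge-C$, Eq. (3.1) bounds the determinant by $\exp(C\sqrt Nx-cNx^2)$. By Eq. (B2), the same bound holds for any $E$ up to a factor $N^Cw(E)$. This proves the first assertion of Lemma 3(a), and lets us restrict to $x\le h^2\ln^2N$.

In that range, with $x'=x\sqrt{NV}$,
$$\ln\det(1-x+xX_0^\dagger X_0)=-sx'-x'^2/2+o(1).$$
If $\Pi_E$ projects onto the range of $E$, then
$$\pm x(E^\dagger X_0+X_0^\dagger E)\le x^{3/2}E^\dagger E+x^{1/2}X_0^\dagger\Pi_EX_0 .$$
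The last term has bounded rank and norm $o(1)$, while $1-x+xX_0^\dagger X_0=1+o(1)$ in norm. Adding $E$ therefore multiplies the determinant by $[1+o(1)]\det(1+xE^\dagger E)$. This proves Eq. (3.9).

### 3. Several determinants

The bound $|m_{jl}|\ge ch^2$ follows from (H2) and Cauchy–Schwarz. Fix a small $\eta>0$. By Eq. (B2), it suffices to prove Eq. (3.10) for defects at most $N^{1/4-2\eta}$, with $N^{C\eta}$ in place of $N^{o(1)}$. For such defects, $\langle X_j^\dagger X_j\rangle\le1-ch^2$.

Apply the block Hadamard inequality to
$$\begin{pmatrix}1&Z\mathbf X^\dagger\\-Z^\dagger\mathbf X&1\end{pmatrix}.$$
Then use concavity of $\ln\det$ under conjugation by $1\otimes\mathrm U(n)$. The result is
$$|\det(1+\mathbf XZ\mathbf X^\dagger Z^\dagger)|^{1/2}\le\det[1+(1-ch^2)ZZ^\dagger]^{n/2}.$$

Put $Z=n^{-1/4}Y$, and let $\mathcal I(Y)$ be the integrand of Eq. (B1), including the unnormalized weight. The last inequality shows that $|\mathcal I|\le1$. It also allows a smooth cutoff at $|Y|\sim N^\eta$, at negligible cost.

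On a complex neighborhood of the remaining region, $\|\mathbf XZ\mathbf X^\dagger Z^\dagger\|=o(1)$ and $\operatorname{tr}(\mathbf X^\dagger\mathbf X)^2\prec N$. Expanding the logarithm therefore gives
$$\mathcal I(Y)=\exp\Big[-\sqrt n\sum_{j\ne l}m_{jl}|Y_{jl}|^2+G(Y)\Big].$$
By Cauchy's estimates, $G$ and its derivatives of bounded order are $O(N^{C_0\eta})$.

Choose numbers $\lambda_{jl}$ with
$$\operatorname{Re}\lambda_{jl}=(\sqrt n\operatorname{Re}m_{jl}-N^{3C_0\eta})_+,\qquad|\operatorname{Im}(\lambda_{jl}-\sqrt n\,m_{jl})|\le1,\qquad|\lambda_{jl}|\ge1,$$
and write the cut-off integrand as $a(Y)\exp(-\sum_{j\ne l}\lambda_{jl}|Y_{jl}|^2)$.

The amplitude $a$ is bounded. To see this, set to zero the entries $Y_{jl}$ with $\operatorname{Re}\lambda_{jl}>0$, and let $r$ be their joint norm. At the resulting point $|\mathcal I|\le1$. The change in $G$ is at most $CN^{C_0\eta}r\le1+N^{3C_0\eta}r^2$, and the last term is absorbed by the choice of $\operatorname{Re}\lambda_{jl}$. It follows that every fixed Sobolev norm of $a$ is $O(N^{C\eta})$.

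Apply Parseval's identity in the off-diagonal variables. The Fourier transform of each four-dimensional Gaussian is $(\pi/\lambda)^2e^{-|\xi|^2/4\lambda}$, and $|e^{-|\xi|^2/4\lambda}-1|\le|\xi|^2/4|\lambda|$. The off-diagonal integral is consequently
$$\prod_{j\ne l}\frac{\pi^2}{n\,m_{jl}^2}\;\Big[a(Y_{\rm diag})+O\Big(\frac{N^{C\eta}h^2}{\min|m_{jl}|}\Big)\Big].$$

On diagonal $Y$, the integrand is a product of $k$ one-determinant integrands, up to a factor $1+O(N^{C\eta}h^2)$. The normalizing constant of $\mu$ is $(n/\pi)^{2k^2}[1+O(1/n)]$. Integration over the diagonal gives Eq. (3.10).

## Appendix C: Traces for the disordered waveguide

We prove Theorem 3. As functions of the length, $\rho$ and $T$ obey the Itô equations
$$d\rho=(2iz-1)\rho\,dx+dQ-\rho\,dQ^\dagger\rho,\qquad dT=(iz-\tfrac12)T\,dx-T\,dQ^\dagger\rho,$$
with $\rho(0)=0$ and $T(0)=1$. The contraction rule is $dQ\,A\,dQ^\dagger=(\operatorname{tr}A+A^T)\,dx/(N+1)$. For $M=\rho^\dagger\rho$ it gives
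$$dM=\Big[1+2(\Gamma-1)M+\frac{M\operatorname{tr}M+M^2}{N+1}\Big]dx+(1-M)\,dQ^\dagger\rho+\rho^\dagger dQ\,(1-M).\tag{C1}$$

As long as $\rho,T\prec1$, Itô's formula shows that the quantities in (H2) satisfy
$$\partial_xR=1+2(\gamma-1)R+R^2,\qquad\partial_x\Theta=(\Gamma-1+R)\Theta,$$
$$\partial_xV=4(\Gamma-1+R)V+2R(1-R)^2,\tag{C2}$$
up to drift terms $\prec1/N$ and martingales of quadratic variation $\prec1/N^2$. Here $\gamma=iz_1-i\bar z_2$ in the first equation and $\gamma=\Gamma$ in the others. The initial values are $R=V=0$ and $\Theta=1$. The first equation is that of two-stream radiative transfer.

*Solution of the limiting equations.* For $\Gamma=1-\cos\phi$ and $k=\sin\phi$,
$$R=\frac{\sin kx}{\sin(kx+\phi)},\qquad\Theta=\frac{\sin\phi}{\sin(kx+\phi)} .$$
The condition $R(L)=1$ reads $2kL+\phi=\pi$. For $L>1/2$ it has exactly one root in $(0,\pi)$, by concavity. Variation of constants gives
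$$\partial_\Gamma R(L)=2\Theta(L)^2\int_0^L\frac R{\Theta^2}\,dx,\qquad V(L)=2\Theta(L)^4\int_0^L\frac{R(1-R)^2}{\Theta^4}\,dx .$$
Both are positive, and evaluating them at the root gives Eq. (2.8). The solution remains finite on $[0,L]$ for $\Gamma$ slightly above $\Gamma_c$.

The integral equation
$$R_\gamma(x)=\int_0^xe^{2(\gamma-1)(x-x')}[1+R_\gamma(x')^2]\,dx'$$
shows by comparison that $|R_\gamma|\le R_{\operatorname{Re}\gamma}$. The inequality is strict for nonreal $\gamma$, because it is already strict for the term $1$. This proves analyticity and (H3).

*Norm bounds at fixed frequency.* Put $\mu_j=\langle M^j\rangle$. Stop the process when $\|M\|=\sqrt N$, or when $\mu_1$ exceeds $\max_xR$ by one.

For $j\ge2$, Eq. (C1) bounds the drift of $\mu_j$ by $C_j(1+\mu_1+\|M\|/N)\mu_j$ plus a polynomial in $\mu_1,\dots,\mu_{j-1}$. Since $\operatorname{tr}M^{2j}\le(\operatorname{tr}M^j)^2$, the rate of quadratic variation is at most $C_jN^{-1}(1+\|M\|)(1+\mu_j)^2$.

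Apply the exponential martingale inequality to $\ln(1+\mu_j)$, and use induction on $j$. Up to the stopping time, $\mu_j\le C_j$ except with negligible probability. Thus $\|M\|\le(C_jN)^{1/j}$ for every $j$. Gronwall's inequality then gives $\mu_1=R+O_\prec(1/N)$, so the stopping time is not reached.

Similarly, the drift of $\pi_j=\langle(TT^\dagger)^j\rangle$ is at most $C_j\pi_j+C_j\|M\|\sum_{0<i<j}\pi_i\pi_{j-i}$. Its rate of quadratic variation is at most $C_j\|M\|\pi_j^2/N$. The same induction gives $\pi_j\prec1$, and hence $T\prec1$. Gronwall's inequality for Eq. (C2) now proves (H1) and (H2) at fixed frequencies, except with negligible probability.

*Uniformity.* Apply these estimates on a net of spacing $N^{-10}$. The matrix solution $\Psi_\pm$ of Eq. (2.1) with initial value $(0,1)$ is entire in $z$. It determines $T=\Psi_-^{-1}$ and $\rho=\Psi_+\Psi_-^{-1}$.

The mean squared Hilbert–Schmidt norm of $\Psi_\pm$ is $O(N)$, locally uniformly in $z$. By Cauchy's estimate, $\sup_z\|\Psi_\pm'\|\le N$ with probability tending to one. A Neumann series therefore extends the invertibility of $\Psi_-$, and all the estimates, from the net to the whole neighborhood.

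The event on which (H1) and (H2) hold is invariant under the substitution of Section II A. Conditioning on the disorder and applying Theorems 1 and 2 completes the proof.
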